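# Optimal Index Estimation in a Multi-Index Multiplicative Model with a Curved Jump Surface

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies a multiplicative regression model with $k\ge2$ linear indices, whose unknown bounded link function jumps across an unknown hypersurface of Hölder smoothness $\gamma>1$. The normals of the surface are assumed to span $\mathbb R^k$. The number of predictors is fixed, their unknown density is locally smooth and positive, and the logarithm of the error has constant conditional mean, nondegenerate variance and exponential tails. No smoothness of the link is required. The minimax rate for the index matrix is shown to be $n^{-(2\gamma+k-1)/(2\gamma+2k-2)}$, which lies strictly between $n^{-1}$ and $n^{-1/2}$. One estimator attains this rate for all $\gamma$ in a given compact range, with no logarithmic loss, and is asymptotically normal after studentization. If the density is only bounded above and below, no estimator is uniformly consistent.

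**Keywords** Adaptive estimation, Discontinuous link function, Jump surface, Minimax rate, Multi-index multiplicative model

**2020 MR Subject Classification** 62G05, 62G08, 62G20

## 1 Introduction

Regression curves with jumps can be estimated by smoothers that compare one-sided and two-sided local fits, as in [5]. With several predictors, local fitting needs additional structure, and [6, 11] used a single index for this purpose. For positive responses, Chen and Yang [2] combined this approach with the least product relative error (LPRE for short) criterion of [1]. They asked how a discontinuous link affects estimation in a single-index multiplicative model, and stated a normal limit for the index at rate $n^{-1/2}$.

A single index confines the jumps to parallel hyperplanes. To allow curved boundaries between regimes, we consider independent observations from the multi-index multiplicative model
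$$
Y=\exp\{g(U+\Theta_0Z)\}\,\varepsilon,\qquad X=(U,Z)\in\mathbb R^k\times\mathbb R^q. \tag{1.1}
$$
The error $\varepsilon$ is positive. The link $g:\mathbb R^k\to\mathbb R$ and the $k\times q$ matrix $\Theta_0$ are unknown. After reordering the predictors, every $k$-dimensional index space has this form. We ask how accurately $\Theta_0$ can be estimated when $g$ jumps across a surface of unknown position and shape.

Three lines of work bear on this question. For smooth links, the index space can be estimated at rate $n^{-1/2}$ under suitable conditions (see [3, 7, 19]). For a jump across a hyperplane, least squares has rate $n^{-1}$ and a non-Gaussian limit (see [8]), while smoothed estimators are asymptotically normal at slower rates (see [14, 17]). Finally, a boundary of smoothness $\gamma$ in $k$ known coordinates can be recovered at rate $n^{-\gamma/(\gamma+k-1)}$ (see [9, 13], and [10] for threshold regression). In (1.1) both the coordinates and the surface are unknown. The jump carries much information about the index, but the surface is an infinite-dimensional nuisance parameter whose own rate may be much slower than $n^{-1/2}$.

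We prove that, for fixed $k\ge2$ and $q\ge 1$, the minimax rate in probability for $\Theta_0$ is
$$
r_n=n^{-\frac{2\gamma+k-1}{2\gamma+2k-2}}. \tag{1.2}
$$
The assumptions are Conditions (C1)–(C3) in Section 3. They require a jump of fixed minimum size across a few pieces of surface, of smoothness $\gamma>1$, whose normals span $\mathbb R^k$. Otherwise the link need only be bounded and measurable. The design density must be positive and smooth on a known region containing these pieces; one derivative suffices for $k\le3$, and $\lfloor k/2\rfloor$ always suffice. The log-error must have constant conditional mean, nondegenerate variance and exponential tails.

Our estimator uses the constants defining this class and a compact range for $\gamma$, but not $\gamma$ itself. It also gives Wald confidence sets with uniformly correct asymptotic coverage and diameter $O_p(r_n)$. Gaussian inference is therefore available at the optimal rate. To our knowledge, these are the first such results for an index space with a nonparametric jump surface.

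The exponent in (1.2) is known from a different problem, the estimation of the area or another linear functional of a boundary in known coordinates (see [4, 9, 16]). These are the closest earlier results; the adaptive estimator in [16] loses a logarithmic factor. We borrow from [4, 9] the idea of localizing near the boundary with one part of the sample and averaging over another. We also use density weighting as in [15], conditionally centered estimating equations as in [12], and successive refinement of the index as in [7]. The new steps are an estimating equation whose Jacobian is generated by the jump itself, a search for such an equation that requires no smoothness of the link, and a lower bound based on the components of a sparse random graph.

Section 2 constructs the estimator. Section 3 proves the upper bound, the limit theorem and the lower bounds. Section 4 gives examples, including the single-index case, and Section 5 discusses limitations.

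## 2 Estimation Procedures

Subsection 2.1 associates a vector field with each piece of surface. Subsection 2.2 turns these fields into an estimator, and Subsection 2.3 specifies the tuning parameters.

Throughout, $m=k-1$, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_p$ is the Lebesgue norm, and $B(t,r)$ is a ball in $\mathbb R^k$. We identify $k\times q$ matrices with vectors in $\mathbb R^{kq}$. For a linear map on this space, $\|\cdot\|$ and $\sigma_{\min}$ denote the largest and smallest singular values.

### 2.1 Preliminaries on jump surfaces

Fix $1<\gamma_-\le\gamma_+<\infty$, $L>0$ and $0<r_0\le1/4$. For $f:[-1,1]^m\to\mathbb R$, let $\|f\|_\gamma$ be the usual Hölder norm. It bounds the derivatives of order at most $\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of highest order.

A *$\gamma$-patch* is a triple $P=(t_0,O,f)$, where $|t_0|\le1$, $O$ is an orthogonal matrix and $\|f\|_\gamma\le L$. In the coordinates $(w,v)=O(t-t_0)\in\mathbb R^m\times\mathbb R$, its surface is $\Gamma_P=\{v=f(w)\}$. Let $\nu$ denote the unit normal to this surface, and let $H_P$ be the indicator of $\{v>f(w)\}\cap B(t_0,1)$.

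Choose a smooth function $0\le\zeta\le1$, supported in $B(0,r_0)$ and equal to one on $B(0,r_0/2)$. Choose also a smooth, radial and radially nonincreasing probability density $\varphi$ supported in the unit ball, and put $\varphi_h=h^{-k}\varphi(\cdot/h)$. For $h\le1/4$, define the *edge field*
$$
\psi_{P,h}(t)=-h\,\zeta(t-t_0)\,\nabla(H_P*\varphi_h)(t). \tag{2.1}
$$
Let $\Psi_{h,\gamma}$ consist of all sums $\sum_{l=1}^k\psi_{P_l,h}$, where each $P_l$ is a $\gamma_l$-patch for some $\gamma_l\in[\gamma,\gamma_+]$. These classes decrease as $\gamma$ increases. We measure the distance between two fields by $\|D\psi-D\psi'\|_1$, where $D\psi$ is the Jacobian matrix.

### 2.2 Edge score estimation

Write $R=\log Y$ and $\chi=I\{|Z|\le1\}$, and let $\rho$ be the design density. All integrals in $z$ or $z'$ are over the unit ball. For a trial value $\Theta$, put $T=U+\Theta Z$ and
$$
\rho_\Theta(t,z)=\rho(t-\Theta z,z),\qquad W_\Theta(t,z)=\int(z-z')\rho_\Theta(t,z')\,\mathrm dz'.
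$$
By antisymmetry,
$$
\int W_\Theta(t,z)\rho_\Theta(t,z)\,\mathrm dz=0. \tag{2.2}
$$
If $E(R\mid X)$ is a function of the true index, then $R\chi\,\psi(T)W_\Theta(T,Z)^{\mathrm T}$ has mean zero at $\Theta=\Theta_0$ for every field $\psi$. A misplaced field thus causes no bias. We look for a thin field for which this mean is sensitive to $\Theta$.

Given two disjoint blocks $\mathcal I,\mathcal I'$ of $N$ observations each, and a kernel $K_b=b^{-k}K(\cdot/b)$, define
$$
\widehat W(t,z)=\frac1N\sum_{i\in\mathcal I'}\chi_i(z-Z_i)K_b(t-T_i),\qquad
\xi_i=R_i\chi_i\,\psi(T_i)\widehat W(T_i,Z_i)^{\mathrm T},
$$
$$
\widehat Q_\psi=\frac1N\sum_{i\in\mathcal I}\xi_i,\qquad
\widehat A_\psi V=\frac1N\sum_{i\in\mathcal I}R_i\chi_i\,D\psi(T_i)\,VZ_i\,\widehat W(T_i,Z_i)^{\mathrm T},
$$
where $V$ ranges over $k\times q$ matrices. Let $\widehat\Sigma_\psi$ be the sample covariance matrix of $\{\xi_i:i\in\mathcal I\}$. The algorithm is as follows.

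**Step 0** Compute a starting value $\Theta_{(0)}$ from the first half of the sample, as described below. Set $h_0=n^{-2\tau}$ and $\psi_0=0$. Take $8J$ disjoint blocks of size $N=\lfloor n/(16J)\rfloor$ from the second half.

**Step 1** In round $j$, consider the scales $h\in\{h_{j-1},h_{j-1}/2,h_{j-1}/4,\ldots\}$ with $h\ge\max(n^{-\tau}h_{j-1},h_{\min})$. Using two new blocks and $\Theta=\Theta_{(j-1)}$, compute $\widehat A_\psi$ for every $\psi$ in a finite dictionary $\mathcal D_h$. Accept $(\psi,h)$ if $\sigma_{\min}(\widehat A_\psi)\ge2c_0$. Let $(\psi_j,h_j)$ be an accepted pair of smallest scale, with ties broken in a fixed order. If there is none, keep the previous pair.

**Step 2** Using two further blocks and $\Theta=\Theta_{(j-1)}$, set
$$
\Theta_{(j)}=\Theta_{(j-1)}-\widehat A_{\psi_j}^{-1}\widehat Q_{\psi_j}.
$$
Make no change if the inverse does not exist. If $j<2J$, project the result onto $\{|\Theta|\le1\}$.

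**Step 3** Carry out Steps 1–2 for $j=1,\ldots,2J$. Return $\widehat\Theta=\Theta_{(2J)}$, together with the matrices $\widehat A$ and $\widehat\Sigma$ of the last update.

For the starting value, put $\lambda=n^{-1/(2q+4)}$. From the first half of the sample, retain the observations with $|U_i|\le3$ and $|Z_i|\le\lambda$, and replace $Z_i$ by $Z_i/\lambda$. Run the algorithm on this subsample, with its size in place of $n$ and with starting value zero. Divide the output by $\lambda$ and project it onto $\{|\Theta|\le1\}$. A run whose sample is too small for these steps to be defined returns zero.

### 2.3 Selection of parameters

Let $\alpha$ be a positive integer with
$$
2\alpha(\gamma_-+m)>km. \tag{2.3}
$$
The choice $\alpha=\lfloor k/2\rfloor$ always satisfies (2.3). Let $K$ be Lipschitz and supported in the unit ball, with integral one and vanishing moments of orders $1,\ldots,\alpha-1$. Set
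$$
b=n^{-\beta},\qquad \frac{m}{2\alpha(\gamma_-+m)}<\beta<\frac1k,\qquad h_{\min}=n^{-\gamma_+/(\gamma_++m)},
$$
$$
\tau=\frac1{10}\min\Big\{\beta,\ 1-k\beta,\ \frac m{\gamma_++m},\ \frac1{q+2}\Big\},\qquad J=\lceil1/\tau\rceil.
$$
In particular,
$$
b^\alpha+\sqrt{\log n/(nb^k)}+(nh_{\min})^{-1/2}=O(n^{-4\tau}). \tag{2.4}
$$

Consider the grid $\{\gamma_-+i/\log n:i=0,1,\ldots\}\cap[\gamma_-,\gamma_+]$. Find the smallest grid value $\gamma'$ for which $\Psi_{h,\gamma'}$ contains an $\eta$-net of cardinality at most $\exp(\eta nh)$, and let $\mathcal D_h$ be such a net. If no grid value qualifies, $\mathcal D_h$ is empty.

We take $c_0\in(0,1)$ sufficiently small, and then $\eta\in(0,1)$ sufficiently small. The requirements appear in Lemmas 3.2 and 3.4. They depend only on the fixed choices above and the constants in (C1)–(C3).

## 3 Asymptotic Properties

Fix positive constants $M,d,\kappa$. For $\gamma\in[\gamma_-,\gamma_+]$, let $\mathcal P(\gamma)$ be the class of models (1.1) satisfying the following conditions.

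**(C1)** $|\Theta_0|\le1$. On $\mathcal X=\{|u|\le3,\ |z|\le1\}$, the law of $X$ has a density $\rho\ge1/M$ whose derivatives of orders $0,\ldots,\alpha$ are continuous and bounded by $M$.

**(C2)** The link $g$ is Borel and $|g|\le M$. There are $\gamma$-patches $P_l=(t_l,O_l,f_l)$, $l=1,\ldots,k$, not necessarily distinct, and levels $|a_l|\le M$ such that, within $B(t_l,r_0)$,
$$
g\ge a_l+d\ \text{ on }\{v>f_l(w)\},\qquad g\le a_l-d\ \text{ on }\{v<f_l(w)\}.
$$
With $\mathcal H^m$ denoting surface measure,
$$
\sum_{l=1}^k\int_{\Gamma_{P_l}\cap B(t_l,r_0/4)}\nu\nu^{\mathrm T}\,\mathrm d\mathcal H^m\succeq\kappa I_k. \tag{3.1}
$$

**(C3)** $E(\varepsilon+\varepsilon^{-1}\mid X)\le M$, $\operatorname{Var}(\log\varepsilon\mid X)\ge1/M$, and $E(\log\varepsilon\mid X)$ is constant.

**Remark 3.1** The numerical radii in (C1)–(C2) fix the location and scale of the predictors. Nothing is assumed about the design outside $\mathcal X$. For large enough $M$, (C3) holds for any nondegenerate error independent of $X$ with $E(\varepsilon+\varepsilon^{-1})<\infty$, in particular under the LPRE normalization $E\varepsilon=E\varepsilon^{-1}$. It allows heteroscedasticity, but does not include every heteroscedastic law satisfying the conditional LPRE restriction.

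**Remark 3.2** Some condition like (3.1) is needed to improve on $n^{-1/2}$. Suppose $g$ is Lipschitz along a fixed unit vector $e$, $Z$ is bounded and $\varepsilon$ is log-normal. Then adding $n^{-1/2}e$ to one column of $\Theta_0$ changes the law of the sample by a bounded Kullback–Leibler divergence.

Under (C2)–(C3),
$$
E(R\mid X)=G(U+\Theta_0Z),\qquad |G|\le C,\qquad E(\mathrm e^{|R|}\mid X)\le C,
$$
where $G$ differs from $g$ by a constant. After shifting the levels $a_l$, the inequalities across the patches hold for $G$.

Here and below, $C$ and $c$ are positive constants depending only on the fixed constants and tuning choices. In the lemmas, dependence on $\eta$ is indicated explicitly. Stochastic statements hold along arbitrary sequences of models in $\mathcal P(\gamma)$ and of admissible nonrandom arguments, and hence uniformly.

Put $\omega_\Theta=W_\Theta\rho_\Theta$. By (C1), it is bounded and Lipschitz in $(t,\Theta)$ for $|t|\le2$, $|z|\le1$ and $|\Theta|\le1$. Define
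$$
S(t)=\int z\,\omega_{\Theta_0}(t,z)^{\mathrm T}\mathrm dz
=\frac12\iint(z-z')(z-z')^{\mathrm T}\rho_{\Theta_0}(t,z)\rho_{\Theta_0}(t,z')\,\mathrm dz\,\mathrm dz'.
$$
For $|t|\le2$, this matrix is bounded and Lipschitz, and $S(t)\succeq cI_q$. The population Jacobian is
$$
A_\psi V=\int G(t)\,D\psi(t)\,V\,S(t)\,\mathrm dt.
$$

We first prove five lemmas.

**Lemma 3.1** *Let $h\le1/4$. Every $\psi\in\Psi_{h,\gamma_-}$ is supported in $\{|t|\le5/4\}$. For $i=0,1,2$, all $t$ and all $x>0$,*
$$
\|D^i\psi\|_\infty\le Ch^{-i},\qquad \operatorname{vol}\{\operatorname{supp}\psi\cap B(t,x)\}\le Chx^m,\qquad \|D^i\psi\|_1\le Ch^{1-i}. \tag{3.2}
$$
*There is $C_\eta\ge1$ such that, if*
$$
h\ge\bar h:=C_\eta n^{-\gamma/(\gamma+m)},
$$
*then every member of $\Psi_{h,\gamma}$ is within distance $\eta$ of a member of $\mathcal D_h$.*

**Proof** Differentiating $\varphi_h$ in (2.1) gives the first bound. Since $f$ is Lipschitz, $\psi_{P,h}$ vanishes unless $|v-f(w)|\le Ch$. Fubini's theorem gives the second bound, and the third follows.

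Suppose that two patches satisfy $|t_0-t_0'|+|O-O'|+\|f-f'\|_\infty\le\delta\le1/4$. On $B(t_0,3/4)$ their defining functions $v-f(w)$ differ by at most $C\delta$, so
$$
\int_{B(t_0,3/4)}|H_P-H_{P'}|\le C\delta.
$$
By Young's inequality, changing the indicator in (2.1) changes $D\psi$ by at most $C\delta/h$ in $L^1$. Changing the center of $\zeta$ has at most the same effect. Hence
$$
\|D\psi_{P,h}-D\psi_{P',h}\|_1\le C\delta/h.
$$

The functions $f$ occurring in $\Psi_{h,\gamma'}$ satisfy $\|f\|_{\gamma'}\le CL$. By the Kolmogorov–Tikhomirov bound [18, Theorem 2.7.1], this Hölder ball has a uniform $\delta$-net of log-cardinality at most $C\delta^{-m/\gamma'}$. The constant in that proof is uniform over $\gamma'\in[\gamma_-,\gamma_+]$. Centers and rotations add $O(\log(1/\delta))$. Taking $\delta=c\eta h$ shows that $\Psi_{h,\gamma'}$ contains an $\eta$-net of log-cardinality at most $C(\eta h)^{-m/\gamma'}$.

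Choose a grid value $\gamma'\in(\gamma-1/\log n,\gamma]$. For $h\ge1/n$ we have $h^{-m/\gamma'}\le\mathrm e^mh^{-m/\gamma}$. If $C_\eta$ is large, this grid value therefore qualifies in the definition of $\mathcal D_h$ whenever $h\ge\bar h$. The classes are nested, so the last assertion follows. ∎

**Lemma 3.2** *Let $\psi_h^*=\sum_l\psi_{P_l,h}$ be formed from the patches in* (C2). *If $c_0$ is sufficiently small, then $\sigma_{\min}(A_{\psi_h^*})\ge4c_0$ for all $h$ below a positive constant.*

**Proof** Consider one patch, with level $a$. Since $S$ is Lipschitz, integration by parts gives
$$
\Big|\int D\psi_{P,h}\,VS\,\mathrm dt\Big|\le Ch|V|.
$$
We may thus replace $G$ by $G-a$ in its Jacobian, at a cost $O(h)$.

Put $\gamma_0=\min(\gamma_-,2)$, and let $\phi$ be the one-dimensional marginal density of $\varphi$. It is even and nonincreasing on $[0,\infty)$. For $t\in B(t_0,r_0)$ with coordinates $(w,v)$, let $\nu$ be the normal at $(w,f(w))$ and put
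$$
s=\frac{v-f(w)}{\sqrt{1+|\nabla f(w)|^2}}.
$$
Inside $B(t,h)$, the function $H_P$ differs from the indicator of the tangent half-space at $(w,f(w))$ on a set of volume $O(h^{m+\gamma_0})$. The convolution of that indicator with $\varphi_h$ has Hessian $h^{-2}\phi'(s/h)\nu\nu^{\mathrm T}$ at $t$. Since $\|D^2\varphi_h\|_\infty\le Ch^{-k-2}$,
$$
D\psi_{P,h}(t)=-\zeta(t-t_0)\,h^{-1}\phi'(s/h)\,\nu\nu^{\mathrm T}+O(h^{\gamma_0-2})\,I\{|v-f(w)|\le Ch\}.
$$
The remainder includes the term involving $\nabla\zeta$. Its integral over $B(t_0,r_0)$ is $O(h^{\gamma_0-1})$.

By (C2), $-(G-a)\phi'(s/h)\ge d\,|\phi'(s/h)|$ almost everywhere in this ball. Moreover,
$$
\operatorname{tr}(V^{\mathrm T}\nu\nu^{\mathrm T}VS)\ge c|V^{\mathrm T}\nu|^2,\qquad
\int h^{-1}|\phi'(s/h)|\,\mathrm dv=2\phi(0)\sqrt{1+|\nabla f(w)|^2}.
$$
The main integrand in $\langle V,A_{\psi_{P,h}}V\rangle$ is therefore nonnegative. Keep only those $w$ whose surface point lies in $B(t_0,r_0/4)$. For small $h$, the cutoff equals one at these $w$ whenever $|s|\le h$. Summing over the patches and using (3.1), we obtain
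$$
\langle V,A_{\psi_h^*}V\rangle\ge(cd\kappa-Ch^{\gamma_0-1})|V|^2.
$$
Since $\gamma_0>1$, the lemma follows. ∎

In the next three lemmas, $\Theta$ is nonrandom, $|\Theta|\le1$ and $\Delta=\Theta-\Theta_0$. Write
$$
e_W=\sup_{|t|\le3/2,\ |z|\le1}|\widehat W(t,z)-W_\Theta(t,z)|.
$$

**Lemma 3.3** *We have $e_W=O_p(n^{-4\tau})$. If $\psi\in\Psi_{h,\gamma_-}$ is nonrandom and $|\Delta|\le h\le1/4$, then*
$$
\|E(\widehat A_\psi\mid\widehat W)-A_\psi\|\le C(e_W+|\Delta|/h), \tag{3.3}
$$
$$
E(\widehat Q_\psi\mid\widehat W)=A_\psi\Delta+O\Big(h|\Delta|+\frac{|\Delta|^2}{h}+hb^\alpha\Big)+O_p\Big(\sqrt{\frac hn\min\Big(1,\frac hb\Big)}\Big). \tag{3.4}
$$

**Proof** Since $E\widehat W(\cdot,z)=K_b*W_\Theta(\cdot,z)$, Taylor's formula bounds the bias by $Cb^\alpha$. The summands of $\widehat W$ have size and variance $O(b^{-k})$. They are affine in $z$ and have Lipschitz constant $O(b^{-k-1})$ in $t$. Bernstein's inequality on a grid of mesh $n^{-3}$ bounds the uniform deviation by $O_p(\sqrt{\log n/(nb^k)})$. Now use (2.4).

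The conditional expectations are
$$
E(\widehat A_\psi V\mid\widehat W)=\iint G(t-\Delta z)\,D\psi(t)Vz\,\widehat W(t,z)^{\mathrm T}\rho_\Theta(t,z)\,\mathrm dz\,\mathrm dt,
$$
$$
E(\widehat Q_\psi\mid\widehat W)=\iint G(t-\Delta z)\,\psi(t)\,\widehat W(t,z)^{\mathrm T}\rho_\Theta(t,z)\,\mathrm dz\,\mathrm dt.
$$
In the first, replacing $\widehat W$ by $W_\Theta$ costs at most $Ce_W|V|$. Substitute $t+\Delta z$ for $t$. By the Lipschitz property of $\omega_\Theta$, the result differs from $A_\psi V$ by at most $C(\|D^2\psi\|_1+\|D\psi\|_1)|\Delta||V|$. This proves (3.3).

The same replacement and substitution turn the second expression into
$$
\iint G(t)\,\psi(t+\Delta z)\,\omega_\Theta(t+\Delta z,z)^{\mathrm T}\,\mathrm dz\,\mathrm dt.
$$
Replacing the last factor by $\omega_{\Theta_0}(t,z)^{\mathrm T}$ costs at most $C\|\psi\|_1|\Delta|$. Now expand $\psi(t+\Delta z)$ about $t$. The constant term vanishes by (2.2), the linear term is $A_\psi\Delta$, and the remainder is at most $C\|D^2\psi\|_1|\Delta|^2$.

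It remains to bound the effect of replacing $\widehat W$ by $W_\Theta$ in the second expression. Its mean is $O(hb^\alpha)$. Up to a nonrandom term, it is an average of $N$ independent variables bounded by $C\chi_iF(T_i)$, where
$$
F(t')=\int|\psi(t)|\,|K_b(t-t')|\,\mathrm dt.
$$
By (3.2), $\|F\|_1\le Ch$ and $\|F\|_\infty\le C\min(1,h/b)$. The variance is thus at most $C(h/n)\min(1,h/b)$, which proves (3.4). ∎

**Lemma 3.4** *Apply Step* 1 *at $\Theta$ with previous scale $h'\in[h_{\min},n^{-2\tau}]$, and suppose $|\Delta|\le n^{-3\tau}h'$. If $\eta$ is sufficiently small, then with probability tending to one:*

(i) *every accepted field satisfies $\sigma_{\min}(A_\psi)\ge c_0$;*

(ii) *some field is accepted at every examined scale $h\ge\bar h$.*

**Proof** Each examined scale has $|\Delta|/h\le n^{-2\tau}$. Condition on $\widehat W$ and on the event $e_W\le n^{-3\tau}$, whose probability tends to one. The right side of (3.3) then tends to zero uniformly over the examined fields.

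Each entry of $\widehat A_\psi$ is an average of variables $R_iF(X_i)$, where $|F|\le C/h$ and $P\{F(X)\ne0\}\le Ch$. By the exponential moment of $R$, their $l$th absolute moments are at most $l!\,(C/h)^{l-1}$ for $l\ge2$. Bernstein's inequality bounds the probability of a deviation $x\le1$ by $2\exp(-cnhx^2)$.

Take $x=c_0/(2kq)$ and $\eta\le cx^2/2$. There are $O(\log n)$ scales, each with at most $\exp(\eta nh)$ fields, and $nh\ge n^{10\tau}$. A union bound shows that, with probability tending to one,
$$
\|\widehat A_\psi-A_\psi\|\le c_0
$$
for all examined fields. This gives (i).

For (ii), Lemma 3.1 supplies $\psi\in\mathcal D_h$ with $\|A_\psi-A_{\psi_h^*}\|\le C\eta\le c_0$. By Lemma 3.2, $\sigma_{\min}(A_\psi)\ge3c_0$, so $\psi$ is accepted. ∎

**Lemma 3.5** *Let $h\in[h_{\min},n^{-2\tau}]$ and $\psi\in\Psi_{h,\gamma_-}$ be nonrandom. Suppose $|\Delta|\le n^{-2\tau}h$ and $\sigma_{\min}(A_\psi)\ge c_0$. Put $\Theta^+=\Theta-\widehat A_\psi^{-1}\widehat Q_\psi$ and $\bar\xi=\widehat Q_\psi-E(\widehat Q_\psi\mid\widehat W)$. Then $\|\widehat A_\psi-A_\psi\|=O_p(n^{-2\tau})$, $\bar\xi=O_p(\sqrt{h/n})$, and*
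$$
\widehat A_\psi(\Theta^+-\Theta_0)=-\bar\xi+O_p\Big(n^{-2\tau}|\Delta|+hb^\alpha+\sqrt{\frac hn\min\Big(1,\frac hb\Big)}\Big). \tag{3.5}
$$
*With probability tending to one, the eigenvalues of $\widehat\Sigma_\psi$ lie in $[ch,Ch]$. Moreover,*
$$
\sqrt N\,\widehat\Sigma_\psi^{-1/2}\bar\xi\xrightarrow{d}\mathcal N(0,I_{kq}). \tag{3.6}
$$

**Proof** On the event $e_W\le n^{-3\tau}$, the entries of $\widehat A_\psi$ have conditional variance $O(1/(nh))$, and those of $\widehat Q_\psi$ have conditional variance $O(h/n)$. The first two assertions follow from (2.4) and Lemma 3.3. Equation (3.5) then follows from (3.4) and the identity
$$
\widehat A_\psi(\Theta^+-\Theta_0)=(\widehat A_\psi-A_\psi)\Delta-(\widehat Q_\psi-A_\psi\Delta).
$$

We next show that the variance is nondegenerate. Let $e\in\mathbb R^k$ and $e'\in\mathbb R^q$ be unit vectors. Put $\psi_e=e^{\mathrm T}\psi$ and $V=A_\psi^{-1}(ee'^{\mathrm T})$. Since $|V|\le1/c_0$,
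$$
1=e^{\mathrm T}(A_\psi V)e'\le C\|\nabla\psi_e\|_1.
$$
The Cauchy–Schwarz inequality, integration by parts and (3.2) give
$$
c\le\|\nabla\psi_e\|_1^2\le Ch\|\nabla\psi_e\|_2^2\le Ch\|\psi_e\|_2\|D^2\psi_e\|_2\le Ch^{-1/2}\|\psi_e\|_2.
$$
Thus $\int\psi\psi^{\mathrm T}\mathrm dt\succeq chI_k$.

For each $t$, $W_\Theta(t,z)$ has the form $p(t)z-\mu(t)$ with $p(t)\ge c$. Hence $\int\widehat W\widehat W^{\mathrm T}\mathrm dz\succeq cI_q$ when $e_W$ is small. Let $\Sigma$ be the covariance of $\xi_i$ given $\widehat W$. Conditioning further on $X_i$ and using (C1) and (C3), we get, for every $V$,
$$
\langle V,\Sigma V\rangle\ge M^{-2}\iint(\psi^{\mathrm T}V\widehat W)^2\,\mathrm dz\,\mathrm dt\ge ch|V|^2.
$$
The conditional second and fourth moments of $|\xi_i|$ are at most $Ch$. The Lyapunov ratio is therefore $O(1/(nh))\to0$, and
$$
\|\widehat\Sigma_\psi-\Sigma\|=O_p(\sqrt{h/n})=o_p(h).
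$$
The conditional central limit theorem and Slutsky's lemma complete the proof. ∎

**Theorem 3.1** *Let $k\ge2$ and $q\ge1$ be fixed, and choose the parameters as in Subsection* 2.3. *For every $\gamma\in[\gamma_-,\gamma_+]$, with $r_n$ as in* (1.2),
$$
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(\gamma)}P\{|\widehat\Theta-\Theta_0|>xr_n\}=0.
$$
*Along every sequence of models in $\mathcal P(\gamma)$,*
$$
\sqrt N\,\widehat\Sigma^{-1/2}\widehat A(\widehat\Theta-\Theta_0)\xrightarrow{d}\mathcal N(0,I_{kq}).
$$
*Consequently, for each $x>0$, the ellipsoid*
$$
\{\Theta:N|\widehat\Sigma^{-1/2}\widehat A(\widehat\Theta-\Theta)|^2\le x\}
$$
*has coverage tending to $P(\chi^2_{kq}\le x)$ and diameter $O_p(r_n)$, both uniformly over $\mathcal P(\gamma)$.*

**Proof** Write $\Delta_j=\Theta_{(j)}-\Theta_0$. Assume first that
$$
P\{|\Delta_0|\le n^{-5\tau}\}\to1. \tag{3.7}
$$
Each step uses new data, so Lemmas 3.4–3.5 apply conditionally on the earlier steps. The number of steps is fixed, and the projections cannot increase the error.

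We claim that, with probability tending to one, for all $1\le j\le2J$,
$$
|\Delta_j|\le n^{-3\tau}h_j,\qquad \sigma_{\min}(A_{\psi_j})\ge c_0,\qquad h_j\le2\max(n^{-\tau}h_{j-1},\bar h). \tag{3.8}
$$
The first inequality holds at $j=0$ by (3.7). Suppose it holds at $j-1$. Since $h_0\ge\bar h$ for large $n$, Lemma 3.4 ensures an acceptance in the first round. The second inequality thus holds for both newly accepted and retained fields.

The third inequality is immediate if $h_{j-1}<\bar h$. Otherwise, some examined scale lies between $\max(n^{-\tau}h_{j-1},\bar h)$ and twice this number, and Lemma 3.4(ii) applies.

Finally, $|\Delta_{j-1}|\le n^{-2\tau}h_j$. Lemma 3.5 and (2.4) give $|\Delta_j|=O_p(n^{-4\tau}h_j)$, which completes the induction.

The scales are nonincreasing, so (3.8) implies
$$
h_j\le\max\{(2n^{-\tau})^jh_0,\ 2\bar h\}.
$$
Thus $h_j\le2\bar h$ for $j\ge J$ and large $n$. The choice of $\beta$, together with $\gamma/(\gamma+m)>1/k$, gives
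$$
\sqrt{n\bar h}\,b^\alpha\to0,\qquad \bar h/b\to0. \tag{3.9}
$$
Put $x_j=|\Delta_j|/\sqrt{h_j/n}$. Since $h_{j-1}\le n^\tau h_j$, equations (3.5) and (3.9) yield
$$
x_j=O_p(1+n^{-3\tau/2}x_{j-1}),\qquad j>J.
$$
By (3.8), $x_J\le\sqrt n$. As $\tau(J-1)\ge1/2$, it follows that $x_{2J-1}=O_p(1)$. In the final round, (3.5) becomes
$$
\widehat A(\widehat\Theta-\Theta_0)=-\bar\xi+o_p(\sqrt{h_{2J}/n}).
$$
Since $\sqrt{\bar h/n}$ is a constant multiple of $r_n$, all the assertions follow from Lemma 3.5, subject to (3.7).

It remains to verify (3.7). Let $n'$ be the size of the subsample used for the starting value. By (C1), $n'\ge cn\lambda^q$ with probability tending to one. Given $n'$, the rescaled observations are independent and follow (1.1) with index matrix $\lambda\Theta_0$. Their design density on $\mathcal X$ is
$$
\rho(u,\lambda z)\Big/\int_{\mathcal X}\rho(u',\lambda z')\,\mathrm du'\,\mathrm dz'.
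$$
They satisfy (C1)–(C3) with a larger fixed value of $M$, and we take $c_0$ and $\eta$ small enough for this value as well. The starting value zero is admissible because
$$
|\lambda\Theta_0|\le\lambda\le n^{-5\tau}\le(n')^{-5\tau}.
$$
By the part already proved, the output of this run has error $O_p((n')^{-1/2})$. Therefore
$$
|\Delta_0|=O_p(n^{-1/2}\lambda^{-1-q/2})=O_p(n^{-1/4}).
$$
Since $5\tau\le1/6$, this proves (3.7). ∎

The rate cannot be improved, even when the design, the error law and the two levels of the link are known.

**Theorem 3.2** *Let $k\ge2$ and $q\ge1$. Suppose $M$ is sufficiently large and $\kappa$ sufficiently small, given the other constants. For each $\gamma\in[\gamma_-,\gamma_+]$ there is $c>0$ such that, for all large $n$,*
$$
\inf_{\widetilde\Theta}\sup_{\mathcal P(\gamma)}P\{|\widetilde\Theta-\Theta_0|\ge cr_n\}\ge\frac14,
$$
*where the infimum is over all estimators. The bound holds already for $X$ uniform on $\mathcal X$, independent standard log-normal errors, and links with values $\pm d$.*

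**Proof** Use this design and error law, and write $U_i=(w_i,v_i)$. Let $f_0$ be a positive multiple of $|w|^2$ with $\|f_0\|_\gamma\le L/2$. Choose a smooth function $0\le\Lambda\le1$, supported in $(-1,1)^m$ and equal to one on $[-1/2,1/2]^m$. With independent $\varsigma_j$ uniform on $[-1,1]$, put
$$
f(w)=f_0(w)+h\sum_{j\in\mathbb Z^m}\varsigma_j\Lambda(w/\ell-j),\qquad g(w,v)=d\,\operatorname{sgn}\{v-f(w)\},
$$
where $\operatorname{sgn}0=1$. Determine $h$ and $\ell$ by
$$
h=c_1\ell^\gamma,\qquad nh\ell^m=c_2.
$$
Then $h\asymp n^{-\gamma/(\gamma+m)}$. For small $c_1$, every realization has $\|f\|_\gamma\le L$. Also $f\to f_0$ in $C^1$, uniformly over realizations. The normals of the paraboloid span $\mathbb R^k$ in every neighborhood of its vertex. Hence (C2) holds for large $n$, with the patch $(0,I_k,f)$ repeated $k$ times.

Compare $\Theta_0=0$ with the matrix whose only nonzero entry is $\delta$ in position $(k,1)$, where $\delta=c_3\sqrt{h/n}\le h$. Let $\mathbb P_0$ and $\mathbb P_\delta$ be the laws of the sample, averaged over $f$. Under $\mathbb P_\theta$, the variable $R_i$ equals $d\sigma_i$ plus standard normal noise, where the *label* is
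$$
\sigma_i=\operatorname{sgn}\{v_i+\theta Z_{i1}-f(w_i)\}.
$$

Condition on the design. Call observation $i$ *active* if $|v_i-f_0(w_i)|\le(2^m+1)h$. Inactive labels are nonrandom and agree under the two hypotheses. Join two active observations if $|w_i-w_{i'}|_\infty<2\ell$. Different components of this graph involve disjoint sets of coefficients $\varsigma_j$, so their responses are independent under each hypothesis.

Fix a component of size $s$, and let $\pi_\theta$ be the law of its labels. For every $i$, some bump equals one at $w_i$. Given the other coefficients, $f(w_i)$ is thus uniform on an interval of length $2h$. Coupling the hypotheses through the same $f$, the $i$th label changes with probability at most $\delta/(2h)$. Therefore $\|\pi_\delta-\pi_0\|_1\le s\delta/h$.

Let $p_\sigma$ be the density of the component's log-responses given the labels $\sigma$. For all label vectors, $\int p_\sigma^2/p_{\sigma'}\le\mathrm e^{4d^2s}$. Put $D_\sigma=\pi_\delta(\sigma)-\pi_0(\sigma)$. The Cauchy–Schwarz and Jensen inequalities give
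$$
\int\frac{(\sum_\sigma D_\sigma p_\sigma)^2}{\sum_{\sigma'}\pi_0(\sigma')p_{\sigma'}}
\le\|D\|_1\sum_{\sigma,\sigma'}|D_\sigma|\,\pi_0(\sigma')\int\frac{p_\sigma^2}{p_{\sigma'}}
\le\frac{s^2\delta^2}{h^2}\,\mathrm e^{4d^2s}. \tag{3.10}
$$
The left side is a chi-square divergence, and so it bounds the Kullback–Leibler divergence for this component.

An observation is active with probability at most $Ch$. It is active and adjacent to a given point with probability at most $Ch\ell^m$. Every component contains a spanning tree, so by Cayley's formula the expected number of components of size $s$ is at most
$$
\binom ns s^{s-2}\,Ch\,(Ch\ell^m)^{s-1}\le Cnh\,\mathrm e^s(Cc_2)^{s-1}.
$$
The constant $C$ does not depend on $c_2$. For small $c_2$, summing (3.10) gives
$$
\operatorname{KL}(\mathbb P_\delta,\mathbb P_0)\le C\frac{n\delta^2}{h}\sum_{s\ge1}s^2\mathrm e^{(1+4d^2)s}(Cc_2)^{s-1}\le C'c_3^2.
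$$
Choose $c_3$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two mixtures, any estimator therefore has error at least $\delta/2$ with probability at least $1/4$. Since $\delta\asymp r_n$, the theorem follows. ∎

Finally, the smoothness requirement in (C1) cannot simply be deleted.

**Theorem 3.3** *Let $\mathcal P^0(\gamma)$ be defined like $\mathcal P(\gamma)$, except that $\rho$ need only satisfy $1/M\le\rho\le M$ on $\mathcal X$. If $M$ is sufficiently large and $\kappa$ sufficiently small, then for every $n$,*
$$
\inf_{\widetilde\Theta}\sup_{\mathcal P^0(\gamma)}P\{|\widetilde\Theta-\Theta_0|\ge1/2\}\ge\frac12.
$$

**Proof** Let $B_0$ and $B_1$ be balls of radius $r_0$ centered at opposite unit vectors. In $B_j$, let $G_j$ take the values $\pm d$ on the two sides of the paraboloid $f_0$ translated to its center. Put $G_j=0$ elsewhere. Choose matrices $\Theta^0=0$ and $\Theta^1$ with $|\Theta^1|=1$, and write $T^j=U+\Theta^jZ$. On $\mathcal X$, the events $T^0\in B_0$ and $T^1\in B_1$ are disjoint.

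Let $\varsigma(t)$ assign independent fair signs to the cubes of a lattice of mesh $\ell$. Under hypothesis $j$, use the index matrix $\Theta^j$, the link
$$
g=G_j+2d\,\varsigma\,I_{B_j^c},
$$
and a design density on $\mathcal X$ proportional to $1+\varsigma(T^j)G_{1-j}(T^{1-j})/(2d)$. Let $R\in\{-3d,3d\}$ have conditional mean $g(T^j)$. All these models belong to $\mathcal P^0(\gamma)$.

Relative to the uniform law on $\mathcal X\times\{-3d,3d\}$, one observation has density
$$
c_\varsigma^{-1}\Big\{1+\frac{\varsigma(T^j)G_{1-j}(T^{1-j})}{2d}\Big\}\Big\{1+\frac{R\,g(T^j)}{9d^2}\Big\}.
$$
The normalizing constant $c_\varsigma$ lies in $[1/2,3/2]$, has mean one, and has variance tending to zero as $\ell\to0$. For almost every sample, the $n$ index values lie in distinct cubes once $\ell$ is small. Hence, with $n$ fixed, the joint density averaged over $\varsigma$ converges almost everywhere to
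$$
\prod_{i=1}^n\Big[1+\frac{R_i\{G_0(T_i^0)+G_1(T_i^1)\}}{9d^2}\Big].
$$
This is the same probability density for $j=0$ and $j=1$. By Scheffé's lemma, the total variation distance between the two mixtures tends to zero. The two-point testing bound completes the proof. ∎

## 4 Examples

**Example 4.1** Let $k=2$. Suppose that a bounded Borel link is continuous up to each side of a $C^2$ curve near a point $t_0$ of the curve, with $|t_0|\le1$. Suppose also that its two limits at $t_0$ differ and that the curvature there is nonzero. Then (C2) holds with $\gamma=2$ and suitable constants, using one patch twice. A continuously differentiable positive design density suffices for (C1). Under (C3), the index is estimated at rate $n^{-5/6}$, although the minimax rate for such a curve is only $n^{-2/3}$.

**Example 4.2** Let $k=5$ and $\gamma=2$. The rate for the surface is $n^{-1/3}$, which is slower than the parametric rate. Under (C1)–(C3), with two derivatives of the design density, the minimax rate for the index is nevertheless $n^{-2/3}$.

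**Example 4.3** The upper-bound proof also covers $k=1$, the case considered in [2]. A patch is now a jump point $t_0\in[-1,1]$ with an orientation, and (3.1) is omitted. Fix $0<\delta<1/4$. Take $\alpha=1$, $\beta=1/2$ and $h_{\min}=\bar h=n^{-1+2\delta}$, and replace $m/(\gamma_++m)$ by $2\delta$ in the definition of $\tau$.

The dictionaries need only $O(1/h)$ fields, the half-space approximation in Lemma 3.2 is exact, and (2.4) and (3.9) still hold. The proof of Theorem 3.1 then gives a studentized normal limit and error $O_p(n^{-1+\delta})$. Under (C1) and (C3), one such jump therefore makes the rate $n^{-1/2}$ suboptimal, however irregular the bounded link is elsewhere. This agrees with the results of [14] for parametric change-plane models.

## 5 Discussion

Under (C1)–(C3), the minimax rate for the index space is the geometric mean of $n^{-1}$ and the rate for the jump surface. A band of width $h$ around the surface yields index error of order $\sqrt{h/n}$, and the complexity of the surface determines how thin a band can be found. Theorem 3.2 shows that no other use of the data improves this order. Because a misplaced band does not bias the estimating equation, the band can be selected adaptively without undersmoothing or a logarithmic loss.

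The results are theoretical, and no numerical study is reported. The number of indices is known, the dimension is fixed, and the tuning uses bounds defining the model class. The dictionary search can take time exponential in a power of $n$, and sample splitting gives large constants. We have not determined the optimal asymptotic constant or the least design smoothness under which (1.2) remains attainable.
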